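# On the Necessity of Universal Kernels for the Consistency of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft margin support vector machines (SVMs) are universally consistent if their kernel is universal and their regularization parameter is chosen suitably. In this article we study the converse. The answer is governed by the effective dimension $N_n$ available to the machine at sample size $n$, and it changes sharply at the order $n/\ln n$. If $N_n=o(n/\ln n)$, or if the parameter is bounded, then universal consistency forces the kernel to be universal up to the constants supplied by the offset. Indeed, with any other continuous kernel the error is close to $1/2$, for infinitely many sample sizes, on some almost noise free problem. Above the threshold the converse is false. The standard SVM with Gaussian RBF kernel remains universally consistent when finitely many integral constraints are imposed on its functions. It is also universally consistent with a smooth, translation invariant kernel that cannot separate any two balls of a prescribed, arbitrarily small diameter, although the infinite sample version of this machine fails for every value of the parameter. Finally, we show that $o(n/\ln n)$ cannot be replaced by any positive multiple of $n/\ln n$.

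**Keywords:** Pattern recognition, support vector machines, universal kernels, universal consistency, effective dimension

## 1. Introduction

Which kernels enable a support vector machine to learn every classification problem? Steinwart (2001) called a kernel *universal* if the functions it induces are dense in the space of continuous functions. He proved consistency for such kernels under a constant noise level and showed that polynomial kernels can fail badly. Universal consistency for universal kernels followed soon (cf. Steinwart, 2002, 2005; Zhang, 2004), and universality has been the standard hypothesis ever since.

The known converses concern the smallest convex risk attainable by induced functions. If this risk is optimal for all distributions then the kernel is strictly positive definite, and for $p$-th power losses the induced functions must be dense in $L_p$ (cf. Steinwart et al., 2006; Steinwart & Christmann, 2008, Sect. 5.5). Density in $L_p$ for all marginal distributions is in turn equivalent to universality (cf. Carmeli et al., 2010; Sriperumbudur et al., 2011). These results suggest that universality is indispensable. They do not prove it, because the classification error depends only on the sign of a function, and because the machine sees only a finite sample. To our knowledge the question has remained open.

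Let us fix the setting. Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be i.i.d. according to a Borel probability measure $P$ on $X\times Y$. For $f:X\to\mathbb R$ we write $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$, and $\mathcal R_P$ denotes the Bayes risk. Let $k$ be a continuous kernel with feature map $\Phi:X\to H$. For $q\in\{1,2\}$ put $\ell_q(t):=(1-t)_+^q$. The *$q$-norm soft margin classifier* ($q$-SMC) with parameter $c>0$ solves

$$\text{minimize}\quad \lambda\|w\|^2+\frac1n\sum_{i=1}^n\ell_q\big(y_i(\langle w,\Phi(x_i)\rangle+b)\big)\quad\text{over } w,b,\qquad \lambda:=\frac1{nc}. \tag{1}$$

We write $f_T^{q,c}:=\langle w,\Phi(\cdot)\rangle+b$ for an arbitrary solution. Given a parameter sequence $(c_n)$ we always put $\lambda_n:=1/(nc_n)$. The classifier is *universally consistent* if $\mathcal R_P(f_T^{q,c_n})\to\mathcal R_P$ in probability for every $P$. Since the offset supplies the constants, the relevant question is whether $k+1$ has to be universal.

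We answer it in terms of the effective dimension $N(\lambda_n)$ (cf. Def. 1). Suppose first that $N(\lambda_n)=o(n/\ln n)$ or that $(c_n)$ is bounded. If also $nc_n\to\infty$, then each of the two classifiers is universally consistent *if and only if* $k+1$ is universal (cf. Thm. 6 and Cor. 8). This range contains all sequences used by Steinwart (2001).

Beyond this range universality is not necessary. The 1-SMC is universally consistent with constrained Gaussian kernels (cf. Thm. 9), and even with a kernel that cannot separate two balls (cf. Thm. 10). The reason is that $n$ samples leave holes of volume about $(\ln n)/n$. A machine with more than $n/\ln n$ dimensions can meet its constraints by spikes inside these holes, where they affect neither the objective nor, asymptotically, the classification error. Hence the approximation error, which is the starting point of the usual analysis of SVMs, can predict failure for a machine that learns every problem. Finally, the threshold $n/\ln n$ is exact for both classifiers (cf. Thm. 13).

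Section 2 lists the probabilistic tools. In Section 3 we introduce the effective dimension, a criterion for consistency, and the two main examples. Section 4 proves that universality is necessary below the threshold. Section 5 treats the range above the threshold, and Section 6 shows that the hypotheses of Section 4 are sharp.

## 2. Preliminaries

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. Random quantities converge in probability, where outer probabilities are used if necessary. We write $\mathbb E_T$ for the mean over the training set. Comparing with $(w,b)=(0,0)$ shows that every solution of (1) satisfies $\|w\|^2\le1/\lambda$. Besides Bernstein's inequality we use the following known facts.

**(F1)** Let $\mathcal L_P(f):=\mathbb E\,\ell_q(yf(x))$ and let $\mathcal L_P^*$ be its infimum over all measurable $f$. Then
$$\mathcal R_P(f)-\mathcal R_P\le(\mathcal L_P(f)-\mathcal L_P^*)^{1/q}$$
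(cf. Zhang, 2004; Bartlett et al., 2006). The infimum is attained by a bounded function, so it is also the infimum over any dense subset of $C(X)$.

**(F2)** For a class of sets with VC-dimension $V\geq 1$ we have $\mathbb E\sup_A|\mathbb E_T\mathbf 1_A-P(A)|\le C\sqrt{V/n}$ with an absolute constant (cf. van der Vaart & Wellner, 1996, Ch. 2.6 and 2.14).

**(F3)** For a class of functions $h$ and independent random signs $\sigma_i$, symmetrization and contraction give
$$\mathbb E\sup_h\big(\mathbb E_T|h|-\mathbb E|h|\big)\le2\,\mathbb E\sup_h\frac1n\sum_i\sigma_ih(x_i)$$
(cf. Ledoux & Talagrand, 1991, Ch. 4 and 6).

**(F4)** Let $Z_1,\dots,Z_n$ be i.i.d. vectors in a separable Hilbert space with $\|Z_i\|^2\le M$ and $\|\mathbb E\,Z_i\otimes Z_i\|\le1$. Then, with an absolute constant,
$$\Pr\Big(\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathbb E\,Z_1\otimes Z_1\Big\|>\frac12\Big)\le(2n)^2e^{-n/(CM)}$$
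(cf. Oliveira, 2010, Lem. 1; the bound does not depend on the dimension).

## 3. Kernels

All kernels are continuous, so we may assume that $H$ is separable. A function is *induced* by $k$ if it has the form $\langle w,\Phi(\cdot)\rangle$. Put $R:=\max_x\|\Phi(x)\|$. The map $\Psi(x):=(\Phi(x),1)\in H\oplus\mathbb R$ is a feature map of $k+1$. For a measure $\nu$ on $X$ let $\Gamma_\nu:=\int\Psi\otimes\Psi\,d\nu$.

**Definition 1** *The effective dimension of $k$ at $\lambda>0$ is*
$$N(\lambda):=\sup_\nu\ \operatorname{tr}\big(\Gamma_\nu(\Gamma_\nu+\lambda)^{-1}\big),$$
*where $\nu$ runs through all Borel probability measures on $X$. We write $N_K(\lambda)$ for the effective dimension of the restriction of $k$ to a compact set $K$.*

This is the quantity of Zhang (2005), with the offset included and maximized over the marginal distribution. Part (iii) of the next lemma is the regularized form of a theorem of Kiefer & Wolfowitz (1960).

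**Lemma 2**

*(i) If $\Phi(X)$ lies within distance $a$ of an $m$-dimensional subspace, then $N(\lambda)\le m+1+a^2/\lambda$.*

*(ii) The function $\lambda\mapsto\lambda N(\lambda)$ is nondecreasing and tends to $0$ as $\lambda\to0$.*

*(iii) For every $\lambda>0$ there is a probability measure $\nu$ with $\langle\Psi(x),(\Gamma_\nu+\lambda)^{-1}\Psi(x)\rangle\le N(\lambda)$ for all $x\in X$.*

**Proof** (i) Let $E$ be the subspace. The operator $\Gamma_\nu(\Gamma_\nu+\lambda)^{-1}$ is dominated both by the identity and by $\Gamma_\nu/\lambda$. We compute its trace using the first bound on $E\oplus\mathbb R$ and the second on the orthogonal complement.

(ii) For $t\ge0$ the number $\lambda t/(t+\lambda)$ is nondecreasing in $\lambda$. The limit follows from (i), since the compactness of $\Phi(X)$ allows every $a>0$.

(iii) The map $x\mapsto\Psi(x)\otimes\Psi(x)$ is continuous in the trace norm. Hence $\nu\mapsto\ln\det(I+\Gamma_\nu/\lambda)$ is weakly continuous and has a maximizer $\nu$. The derivative at $\nu$ in the direction $\delta_x-\nu$ equals
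$$\langle\Psi(x),(\Gamma_\nu+\lambda)^{-1}\Psi(x)\rangle-\operatorname{tr}\big(\Gamma_\nu(\Gamma_\nu+\lambda)^{-1}\big),$$
and it cannot be positive. ■

**Definition 3** *A sequence $(c_n)$ is moderate for $k$ if for every probability measure $\nu$ on $X$ and every $\delta>0$ there is a compact set $K$ with $\nu(K)\ge1-\delta$ and $N_K(\lambda_n)=o(n)$.*

Except in Theorem 14 we always take $K=X$. Moderate sequences exclude overfitting with respect to bounded losses. The following standard argument also applies along subsequences.

**Proposition 4** *Let $(c_n)$ be moderate for $k$. Let $\psi:Y\times\mathbb R\to[0,\infty)$ be bounded, and Lipschitz continuous and monotone in its second argument. Then for every $P$ we have*
$$\sup_f\big|\mathbb E_T\,\psi(y,f(x))-\mathbb E\,\psi(y,f(x))\big|\to0,$$
*where the supremum is taken over all $f=\langle w,\Phi(\cdot)\rangle+b$ with $\|w\|^2\le1/\lambda_n$ and $b\in\mathbb R$.*

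**Proof** Fix $\delta,\eta\in(0,1)$ and choose $K$ for $P_X$ and $\delta$. Multiplying $\psi$ by $\mathbf 1_K(x)$ changes the supremum by at most $C\delta+o_P(1)$. We may therefore multiply all functions by $\mathbf 1_K$.

Write $\lambda:=\lambda_n$ and $N:=N_K(\lambda)$. The operator $\int_K\Psi\otimes\Psi\,dP_X$ has at most $2N/\eta$ eigenvalues larger than $\eta\lambda$, and its other eigenvalues have sum at most $2\lambda N$. We decompose the vector $(w,0)$ accordingly and obtain $f=g+h$. Here $g$ lies in a fixed function space $V$ that contains the constants and has dimension at most $2N/\eta+1$, and $\mathbb E\,h^2\le\eta$. By (F3) and the Cauchy-Schwarz inequality,
$$\mathbb E\sup_h\mathbb E_T|h|\le\sqrt\eta+2\sqrt{2N/n}.$$
Thus replacing $f$ by $g$ changes the supremum by at most $C\sqrt\eta+o(1)$ in expectation.

For each label, a superlevel set of $\psi(y,g(\cdot))$ has the form $\{v>0\}$ or $\{v\ge0\}$ with $v\in V$. These sets have VC-dimension $O(\dim V)=o(n)$. Integrating over the levels and using (F2), we see that the supremum over $g\in V$ tends to $0$. Finally we let $\delta,\eta\to0$. ■

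In the next criterion, approximation on $X$ is replaced by approximation on the sample. The approximating function is allowed to depend on the sample.

**Proposition 5** *Let $(c_n)$ be moderate for $k$ and $q\in\{1,2\}$. Suppose that for every probability measure $\nu$ on $X$ and every $g$ in a dense subset of $C(X)$ we have*
$$\inf_{w,b}\Big(\lambda_n\|w\|^2+\frac1n\sum_{i=1}^n\big|\langle w,\Phi(x_i)\rangle+b-g(x_i)\big|^q\Big)\to0 \tag{2}$$
*for i.i.d. points $x_i$ with law $\nu$. Then the $q$-SMC with sequence $(c_n)$ is universally consistent.*

**Proof** Fix $P$ and $g$. By (2), Minkowski's inequality and the law of large numbers, the optimal value of (1) is at most $\mathcal L_P(g)+o_P(1)$. As in Chen et al. (2004), let $\hat f$ be the solution clipped to $[-1,1]$. Clipping preserves the sign and does not increase the loss. Proposition 4, applied to the clipped loss, gives $\mathcal L_P(\hat f)\le\mathcal L_P(g)+o_P(1)$. The assertion now follows from (F1). ■

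We close the section with two families of kernels that are not universal. For small $\lambda$ put
$$D(\lambda):=\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)}.$$

**Example 1** Let $X\subset\mathbb R^d$ be compact. The Gaussian RBF kernel $\exp(-\sigma^2\|x-x'\|_2^2)$ has the feature map
$$\Phi_\sigma(x):=e_\sigma(x)\Big(\sqrt{(2\sigma^2)^{|\alpha|}/\alpha!}\;x^\alpha\Big)_{\alpha\in\mathbb N_0^d},\qquad e_\sigma(x):=e^{-\sigma^2\|x\|_2^2}.$$
Let $h_1,\dots,h_r\in L_1(X)$, $r\geq 1$, be linearly independent with $\int h_j\,dx=0$. Let $\Phi$ be the projection of $\Phi_\sigma$ onto the orthogonal complement of the vectors $\int h_j\Phi_\sigma\,dx$. We call its kernel $k$ a *constrained Gaussian kernel*. It induces exactly those functions of the Gaussian kernel that satisfy $\int fh_j\,dx=0$ for all $j$. Such a constraint may demand, for instance, equal mean scores on two populations. The kernel $k+1$ is not universal, and $N(\lambda)\le C\,D(\lambda)^d$ for small $\lambda$.

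**Proof** The nonzero measure $h_1\,dx$ annihilates all functions induced by $k+1$. With $u:=2\sigma^2\|x\|_2^2$, the coordinates of $\Phi_\sigma(x)$ with $|\alpha|\ge j$ have square sum
$$e^{-u}\sum_{i\ge j}\frac{u^i}{i!}\le \frac{u^j}{j!}.$$
For $j:=\lceil2D(\lambda)\rceil$ and small $\lambda$ this is at most $\lambda$. At most $j^d$ coordinates remain. Since projections do not increase distances, Lemma 2(i) applies. ■

Following Steinwart (2001), we say that $k$ *separates* two sets if some function $\langle w,\Phi(\cdot)\rangle+b$ is positive on the first and negative on the second. He showed that universal kernels separate all pairs of disjoint compact sets. The next kernel is far from having even this weaker property.

**Example 2** Let $0<\varepsilon\le1/4$. For $s\ge1$ put $m_s:=\lceil2^s/\sqrt s\rceil$ and $r_s:=\lfloor s^{1/(4d)}\rfloor$. Choose positive integers $K_s$ with $24\pi\sum_ss^2/K_s\le\varepsilon$. With $e_1$ the first unit vector, define
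$$\Omega_s:=\{jK_se_1+v:\ j\in\mathbb Z,\ 1\le|j|\le m_s,\ v\in\mathbb Z^d,\ \|v\|_\infty\le r_s\},$$
$$k(x,x'):=\sum_{s\ge1}2^{-s^2}\sum_{\omega\in\Omega_s}\cos\langle\omega,x-x'\rangle .$$
Then there is a random variable $U$ with values in $[0,\varepsilon]$ such that
$$\mathbb E\,\Phi(x+Ue_1)=0\qquad\text{for all }x\in\mathbb R^d. \tag{3}$$
In particular, $k$ separates no two closed balls of diameter $\varepsilon$. If $K_s$ grows polynomially then $k$ is $C^\infty$. If $K_s$ grows rapidly, the spectrum of $k$ can be made arbitrarily sparse.

**Proof** We have $|\Omega_s|\le C2^ss^{-1/4}$. Hence the series converges uniformly, and for polynomially growing $K_s$ so do all its derivatives. A feature map has the coordinates $2^{-s^2/2}\cos\langle\omega,x\rangle$ and $2^{-s^2/2}\sin\langle\omega,x\rangle$, where $s\geq1$ and $\omega\in\Omega_s$.

Let $\Lambda$ be the set of all values $|\omega_1|$ that occur. Since $K_s\ge2r_s$,
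$$\sum_{a\in\Lambda}\frac{2\pi}a\le\sum_s(2r_s+1)\frac{4\pi}{K_s}(1+\ln m_s)\le24\pi\sum_s\frac{s^2}{K_s}\le\varepsilon.$$
Let $U$ be the sum of independent random variables that are uniform on $[0,2\pi/a]$, $a\in\Lambda$. Its characteristic function vanishes on $\pm\Lambda$, which gives (3). Consequently, $\langle w,\Phi(\cdot)\rangle+b$ has the same average $b$, with respect to the law of $U$, on every segment $x+[0,\varepsilon]e_1$. It cannot be positive on one such segment and negative on another. ■

## 4. The soft margin classifiers below the threshold

Our first main result shows that the failure of polynomial kernels has a counterpart for every kernel with $k+1$ not universal. It is uniform in $c\le c_n$, so it also covers parameters selected from the data.

**Theorem 6** *Let $k$ be a continuous kernel on a compact metric space such that $k+1$ is not universal. Let $(c_n)$ be a positive sequence with*
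$$\liminf_{n\to\infty}\frac{N(\lambda_n)\ln n}n=0\qquad\text{or}\qquad\liminf_{n\to\infty}c_n<\infty. \tag{4}$$
*Then for every $\varepsilon\in(0,1/3]$ there are a distribution $P$ with $\mathcal R_P\le\varepsilon$ and a subsequence of sample sizes along which, for $q=1,2$,*
$$\sup_{0<c\le c_n}\Big|\mathcal R_P(f_T^{q,c})-\frac{1-\varepsilon}2\Big|\to0.$$

Let us first describe the idea. We choose two classes that have the same mean in the feature space and make the positive class slightly more frequent. Then a constant function is optimal for the population. On a sample its optimality condition is slightly violated, and we repair it by small corrections of the dual variables. To make these corrections uniformly small we mix the measures of Lemma 2(iii) into both classes.

**Proof of Theorem 6** Enlarging $c_n$ strengthens the assertion. We may thus assume $\lambda_n\le1$, and in the second case of (4) that $c_n$ equals a constant $\geq 1$ along a subsequence. Put $\kappa_n:=\lambda_n$ in the first case and $\kappa_n:=n^{-1/2}$ in the second. By Lemma 2(ii) there is a subsequence $(n_l)$ such that $n=n_l$, $\lambda=\lambda_n$ and $\kappa=\kappa_n$ satisfy $\kappa\ge\lambda$ and
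$$\frac{N(\kappa)\ln n}n\le4^{-l},\qquad\frac{N(\lambda)}n\le\frac{\kappa N(\kappa)}{\lambda n}\le4^{-l}. \tag{5}$$
All limits below are taken along this subsequence. Let $\nu_l$ be the measure of Lemma 2(iii) for $\kappa_{n_l}$.

*The distribution.* By the theorems of Hahn-Banach and Riesz, some nonzero signed measure annihilates all functions induced by $k+1$. Its positive and negative parts have equal mass. After normalization we obtain mutually singular probability measures $\mu_+,\mu_-$ with $\int\Psi\,d\mu_+=\int\Psi\,d\mu_-$. Define
$$\nu_0:=\tfrac12\mu_-+\sum_{l\ge1}2^{-l-1}\nu_l,\qquad Q_\pm:=(1-\varepsilon)\mu_\pm+\varepsilon\nu_0.$$
Under $P$, let $y=\pm1$ have probability $(1\pm\varepsilon)/2$ and let $x$ have the conditional law $Q_\pm$. Since $\mu_+$ and $\mu_-$ are singular we have $\mathcal R_P\le\varepsilon$. Moreover, with $\xi:=y-\varepsilon$,
$$\mathbb E\,\xi\Psi(x)=0\qquad\text{and}\qquad Q_-\le2\nu_0\le\frac2\varepsilon Q_+. \tag{6}$$

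*Comparison with a constant.* For $q=1$ put $f_0:=1$ and $\gamma:=1/(1+\varepsilon)$. For $q=2$ put $f_0:=\varepsilon$ and $\gamma:=2$. Let $\varphi(u):=\min\{u^2,|u|\}$. We claim that for all $u\in\mathbb R$ and $y\in Y$,
$$\ell_q(y(f_0+u))-\ell_q(yf_0)+\gamma\xi u\ \ge\ \frac{\gamma\varepsilon}2\,\mathbf 1_{\{y=1\}}\,\varphi(u). \tag{7}$$
For $q=1$ and $y=-1$ the left side is $(2+u)_+-2-u\ge0$. For $q=1$ and $y=1$ it is $(-u)_++au$ with $a:=\frac{1-\varepsilon}{1+\varepsilon}\in[\frac12,1-\varepsilon]$, and this is at least $\varepsilon|u|$. For $q=2$ put $a:=1-y\varepsilon\ge2/3$ and $t:=yu$. The left side is then $(a-t)_+^2-a^2+2at$, which equals $t^2$ for $t\le a$ and is at least $at$ for $t>a$. This proves (7).

Now let $f=\langle w,\Phi(\cdot)\rangle+b$ solve (1) for some $c\le c_n$, and put $u:=f-f_0$. Then $\|w\|^2\le1/\lambda$. With probability tending to $1$ both labels occur. In this case $|b|\le1+R\|w\|$, since otherwise moving $b$ towards $0$ would decrease the objective. Hence $u=\langle\tilde w,\Psi(\cdot)\rangle$ with $\|\tilde w\|\le(3+R)\lambda^{-1/2}$.

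The constant $f_0$ carries no penalty, so the empirical loss of $f$ is at most that of $f_0$. Averaging (7) yields
$$\frac\varepsilon2\,W\le\mathbb E_T\,\xi u(x),\qquad\text{where }W:=\mathbb E_T\,\mathbf 1_{\{y=1\}}\varphi(u(x)).$$

*The solution is almost constant.* Lemma 7 below provides weights $\zeta_i$ and a vector $\Delta$, none of which depends on $c$. Using $|u|\le\varphi(u)+1$ we obtain
$$\frac\varepsilon2\,W\le\langle\tilde w,\Delta\rangle+\frac1n\sum_i\zeta_iu(x_i)\le(3+R)\frac{\|\Delta\|}{\sqrt\lambda}+(W+1)\max_i|\zeta_i|.$$
Therefore $W\to0$, uniformly in $c$.

Consider $\psi(y,t):=\mathbf 1_{\{y=1\}}\min\{\varepsilon,(\varepsilon-t)_+\}^2$. Since $f_0\ge\varepsilon$, we have $\mathbb E_T\psi(y,f(x))\le W$. By (5) and Proposition 4 we get $\mathbb E\,\psi(y,f(x))\to0$. As $\psi(1,t)=\varepsilon^2$ for $t\le0$, it follows that $Q_+(f\le0)\to0$. By (6) also $Q_-(f\le0)\to0$. Thus $\mathcal R_P(f)\to P(y=-1)=(1-\varepsilon)/2$, uniformly in $c$. ■

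It remains to construct the weights. The scale $n/\ln n$ is familiar from least squares approximation and kernel quadrature with random points (cf. Cohen et al., 2013; Bach, 2017). Here we need control of the weights in the maximum norm. We obtain it by splitting the sample, a device used for dual certificates by Gross (2011).

**Lemma 7** *In the setting of the proof of Theorem 6 there are weights $\zeta_1,\dots,\zeta_n$, depending on $T$, such that $\zeta_i=0$ whenever $y_i=-1$, and*
$$\max_i|\zeta_i|\to0,\qquad\frac{\|\Delta\|^2}\lambda\to0,\qquad\text{where }\Delta:=\frac1n\sum_{i=1}^n(\xi_i-\zeta_i)\Psi(x_i).$$

**Proof** Write $\Psi_i:=\Psi(x_i)$ and put
$$A:=\mathbb E\big(\mathbf 1_{\{y=1\}}\Psi\otimes\Psi\big)+\kappa,\qquad M:=\max_x\langle\Psi(x),A^{-1}\Psi(x)\rangle.$$
By construction $A\ge\varepsilon2^{-l-2}(\Gamma_{\nu_l}+\kappa)$, and so $M\le2^{l+2}N(\kappa)/\varepsilon$. Thus (5) and (6) give
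$$\frac{M\ln n}n\to0,\qquad\frac{\kappa M}{\lambda n}\to0,\qquad\mathbb E\,\xi^2\Psi\otimes\Psi\le CA. \tag{8}$$
Split the indices into two fixed sets $I,J$ of size at least $n/3$, and put
$$v:=\frac1n\sum_{j\in J}\xi_j\Psi_j,\qquad\hat A:=\frac1n\sum_{i\in I,\ y_i=1}\Psi_i\otimes\Psi_i+\kappa.$$
We apply (F4) to the vectors $\mathbf 1_{\{y_i=1\}}A^{-1/2}\Psi_i$, $i\in I$. By (8), we have $\hat A\ge A/6$ with probability tending to $1$. We work on this event, which depends only on the samples in $I$.

For $i\in I$ define $\zeta_i:=\mathbf 1_{\{y_i=1\}}\langle\Psi_i,\hat A^{-1}v\rangle$. Then
$$v-\frac1n\sum_{i\in I}\zeta_i\Psi_i=\kappa\hat A^{-1}v,\qquad\|\kappa\hat A^{-1}v\|^2\le\kappa\langle v,\hat A^{-1}v\rangle\le6\kappa\langle v,A^{-1}v\rangle.$$
The summands of $v$ are centred by (6), so $\mathbb E\langle v,A^{-1}v\rangle\le4M/n$. By (8), the squared norm above is $o_P(\lambda)$.

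Now condition on the samples in $I$. Fix $i\in I$ with $y_i=1$ and put $z:=\hat A^{-1}\Psi_i$. Then $\langle z,Az\rangle\le6\langle z,\hat Az\rangle\le36M$. In
$$\zeta_i=\frac1n\sum_{j\in J}\xi_j\langle z,\Psi_j\rangle$$
the terms $\xi_j\langle z,\Psi_j\rangle$ are independent and centred. They are bounded by $12M$, and by (8) their variance is at most $CM$. For $\eta\in(0,1)$, Bernstein's inequality and a union bound yield
$$\Pr\big(\max_{i\in I}|\zeta_i|>\eta\big)\le2n\,e^{-n\eta^2/(CM)}\to0.$$
We define the weights with indices in $J$ by exchanging the roles of $I$ and $J$. Then $\Delta$ is the sum of the two residual vectors, and the assertion follows. ■

**Corollary 8** *Let $k$ be a continuous kernel on a compact metric space and let $nc_n\to\infty$. Suppose that $N(\lambda_n)=o(n/\ln n)$ or that $(c_n)$ is bounded. Then the following are equivalent:*

*(i) The kernel $k+1$ is universal.*

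*(ii) The 1-SMC with sequence $(c_n)$ is universally consistent.*

*(iii) The 2-SMC with sequence $(c_n)$ is universally consistent.*

**Proof** By Theorem 6, each of (ii) and (iii) implies (i). For the other direction, note that $(c_n)$ is moderate. In the bounded case this follows from $N(\lambda_n)/n=c_n\lambda_nN(\lambda_n)$ and Lemma 2(ii). Since $\lambda_n\to0$, condition (2) holds for every $g$ induced by $k+1$, and Proposition 5 applies. ■

Suppose that $\Phi(X)$ has covering numbers $O(a^{-\alpha})$ at radius $a$. Then Lemma 2(i) gives $N(\lambda)=O(\lambda^{-\alpha/(\alpha+2)})$. Hence the corollary applies whenever $nc_n\to\infty$ and $c_n=O(n^{\beta-1})$ with $\beta<1+2/\alpha$. This includes the range $\beta<1/\alpha$ of Steinwart (2001, Thm. 15 and Thm. 22).

## 5. The 1-norm soft margin classifier above the threshold

We now show that the conclusion of Theorem 6 breaks down between $n/\ln n$ and $n$. For constrained Gaussian kernels both sides of the transition can be observed.

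**Theorem 9** *Let $k$ be a constrained Gaussian kernel on a compact set $X\subset\mathbb R^d$. Suppose that $\lambda_n\to0$ and $D(\lambda_n)^d=o(n)$.*

*(i) If $\liminf D(\lambda_n)^d(\ln n)/n=0$, then the 1-SMC is not universally consistent.*

*(ii) If $D(\lambda_n)^d(\ln n)/n\to\infty$, then the 1-SMC is universally consistent.*

For example, $\ln c_n=n^{1/d}(\ln n)^{1-1/(2d)}$ satisfies (ii), whatever the constraints are. The next theorem shows that infinitely many constraints can be overcome as well.

**Theorem 10** *Let $k$ be a kernel of Example 2 on $X:=[0,1]^d$, and let $c_n:=2^{s^2}$ with $s:=\lfloor\log_2n\rfloor$. Then the 1-SMC is universally consistent.*

To see what this means, take two equally likely classes distributed as $Ue_1$ and $(1/2+U)e_1$, with $U$ as in (3). This problem is noise free and its classes have positive distance. By (3), every $f=\langle w,\Phi(\cdot)\rangle+b$ satisfies $\mathbb E\,yf(x)=0$, so its hinge risk is at least $1$. If the empirical mean in (1) is replaced by the expectation, the solution therefore has $w=0$ and error $1/2$ for every $\lambda>0$. Nevertheless, the error of the machine trained on finite samples tends to $0$.

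Both proofs rest on the following two lemmas. The first is the usual second moment estimate for the coupon collector problem.

**Lemma 11** *Fix $\theta>0$. For each $n$, let $x_1,\dots,x_n$ be i.i.d. with law $\nu_n$, and consider a finite family of at least $\theta n/\ln n$ disjoint sets, each of $\nu_n$-measure at most $(\ln n)/(4n)$. Let $Z$ be the number of these sets that contain no $x_i$. Then $\mathbb EZ\to\infty$ and $\Pr(Z\ge\mathbb EZ/2)\to1$.*

**Proof** A set of measure $a\le(\ln n)/(4n)$ is empty with probability $(1-a)^n\ge e^{-2an}\ge n^{-1/2}$. Hence $\mathbb EZ\to\infty$. Since $(1-a-a')^n\le(1-a)^n(1-a')^n$, we have $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality applies. ■

**Lemma 12** *Let $S_n:\mathbb R^d\to[0,\infty)$ be measurable functions such that*
$$\int_{\|u\|_\infty>\theta((\ln n)/n)^{1/d}}S_n(u)\,du\to0\qquad\text{for every }\theta>0.$$
*Let $G_n\subset\mathbb R^d$ be Borel sets of Lebesgue measure at least $v>0$, and let $x_1,\dots,x_n$ be i.i.d. with an arbitrary law $\nu_n$ on $\mathbb R^d$. Then there is a point $z\in G_n$, depending on the sample, with $\frac1n\sum_iS_n(x_i-z)\to0$.*

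**Proof** Define $\rho$ by $(2\rho)^d=v(\ln n)/(16n)$, and let $B(z)$ be the closed cube with centre $z$ and side $2\rho$. Put
$$t_n:=\int_{\|u\|_\infty>\rho}S_n(u)\,du,\qquad\tau(z):=\int_{\mathbb R^d\setminus B(z)}S_n(x-z)\,d\nu_n(x).$$
By assumption $t_n\to0$. Fubini's theorem gives $\int\nu_n(B(z))\,dz=(2\rho)^d$ and $\int\tau(z)\,dz=t_n$. By Markov's inequality, the points $z\in G_n$ with
$$\nu_n(B(z))\le\frac{\ln n}{4n}\qquad\text{and}\qquad\tau(z)\le\frac{4t_n}v$$
form a set of measure at least $v/2$. From this set we greedily select points $z_j$ whose cubes are disjoint. Each choice excludes volume $(4\rho)^d$, so we obtain at least $2^{3-d}n/\ln n$ points.

Let $Z$ count the empty cubes $B(z_j)$. Conditionally on $B(z_j)$ being empty, $\frac1n\sum_iS_n(x_i-z_j)$ has expectation
$$\frac{\tau(z_j)}{1-\nu_n(B(z_j))}\le\frac{8t_n}v.$$
The sum of these averages over all empty cubes thus has expectation at most $(8t_n/v)\,\mathbb EZ$. With probability tending to $1$, the sum is at most $\sqrt{t_n}\,\mathbb EZ$ and, by Lemma 11, $Z\ge\mathbb EZ/2$. Then one of the averages is at most $2\sqrt{t_n}$. ■

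**Proof of Theorem 9** Part (i) follows from Example 1 and Theorem 6. For (ii), Example 1 shows that $(c_n)$ is moderate. It suffices to verify (2) with $q=1$ for $g=e_\sigma p$, where $p$ is a polynomial, since these functions are dense in $C(X)$.

*The spikes.* Choose $L$ with $X\subset[-L/2,L/2]^d$. For odd $m$ let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, so that $|\mathrm{Ch}_m(t)|=|\sin(m\arcsin t)|$ on $[-1,1]$. Define the polynomial
$$s_m(t):=\gamma_m\big(\mathrm{Ch}_m(t/L)/t\big)^2,$$
where $\gamma_m$ is chosen such that $\int_{-L}^Ls_m=1$. Since $|\mathrm{Ch}_m(t)|\ge2m|t|/\pi$ for $|t|\le1/m$, we have $\gamma_m\le C/m$. Hence $s_m(t)\le C/(mt^2)$ on $[-L,L]$.

Let $S_n(u):=\prod_{i=1}^ds_m(u_i)$ on $[-L,L]^d$ and $S_n:=0$ elsewhere. This is a probability density with
$$\int_{\|u\|_\infty>\rho}S_n(u)\,du\le\frac C{m\rho}. \tag{9}$$
For $z\in X$, the function $S_n(\cdot-z)$ agrees on $X$ with a polynomial of degree less than $2m$ in each variable, whose coefficients have absolute sum at most $C^m$. By the formula for $\Phi_\sigma$,
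$$e_\sigma S_n(\cdot-z)=\langle w_z,\Phi_\sigma(\cdot)\rangle\qquad\text{with}\qquad\|w_z\|^2\le e^{Cm\ln m}.$$
We take $m$ to be the largest odd integer below $\theta_0D(\lambda_n)$. If the constant $\theta_0>0$ is small enough, then $\|w_z\|^2\le\lambda_n^{-1/2}$ for large $n$. By (9) and the hypothesis of (ii), the functions $S_n$ satisfy the assumption of Lemma 12.

*The constraints.* Let $h:=e_\sigma\cdot(h_1,\dots,h_r):X\to\mathbb R^r$, extended by zero, and
$$A_n(z):=\int S_n(x-z)h(x)\,dx.$$
Since $(S_n)$ is an approximate identity, $A_n\to h$ in $L_1$. By linear independence, the essential range of $h$ contains a basis $b_1,\dots,b_r$ of $\mathbb R^r$. Fix $\eta>0$ such that all matrices whose $j$-th column is within $\eta$ of $b_j$, for every $j$, have uniformly bounded inverses. For large $n$, the Lebesgue measures of the sets
$$G_{n,j}:=\{z\in X:\|A_n(z)-b_j\|\le\eta\}$$
are bounded away from zero. Lemma 12 provides points $z_j\in G_{n,j}$ with $\frac1n\sum_iS_n(x_i-z_j)\to0$.

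The equation $\sum_ja_jA_n(z_j)=\int ph\,dx$ has a solution with $|a_j|\le C$. Hence
$$f:=e_\sigma\Big(p-\sum_{j=1}^ra_jS_n(\cdot-z_j)\Big)$$
satisfies all constraints. It is thus induced by $k$, with a vector $w$ such that $\lambda_n\|w\|^2\le C\lambda_n^{1/2}\to0$. Moreover, $\frac1n\sum_i|f(x_i)-g(x_i)|\to0$. This is (2). ■

In the next proof we multiply the target by a dilated trigonometric polynomial that has mean zero but is close to $1$ on most of the circle. This device comes from Menshov's theory of trigonometric series (cf. Kozma & Olevskii, 2001). Lemma 12 allows us to place the exceptional set away from the sample.

**Proof of Theorem 10** We have $2^s\le n<2^{s+1}$ and $\lambda_n=2^{-s^2}/n$. Lemma 2(i), applied to the coordinates belonging to $\Omega_1,\dots,\Omega_s$, gives
$$N(\lambda_n)\le1+2\sum_{t\le s}|\Omega_t|+n\sum_{t>s}2^{s^2-t^2}|\Omega_t|\le Cns^{-1/4}.$$
So $(c_n)$ is moderate. We verify (2) with $q=1$ for real trigonometric polynomials $g$ with frequencies in $\mathbb Z^d$, which are dense in $C([0,1]^d)$.

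Let $m:=m_s$, and consider the Fejér kernel
$$F(t):=\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ijt}.$$
It satisfies $0\le F(t)\le C/(mt^2)$ for $|t|\le3\pi/2$, and we have $m(\ln n)/n\to\infty$. We apply Lemma 12 in dimension one to $S_n:=F\,\mathbf 1_{[-3\pi/2,3\pi/2]}$, to $G_n:=[\pi/2,3\pi/2]$, and to the points $K_s\langle x_i,e_1\rangle$ reduced modulo $2\pi$ to $[0,2\pi)$. This gives a number $z$ with
$$\frac1n\sum_iF\big(K_s\langle x_i,e_1\rangle-z\big)\to0.$$
Put
$$f(x):=g(x)\big(1-F(K_s\langle x,e_1\rangle-z)\big).$$
Then $\frac1n\sum_i|f(x_i)-g(x_i)|\to0$. The polynomial $1-F$ has no constant term. Hence, for large $n$, all frequencies of $f$ lie in $\Omega_s$. By Parseval's identity, the Fourier coefficients of $f$ have square sum at most $2m\sup_{\mathbb R^d}|g|^2$. Therefore $f$ is induced by a vector $w$ with $\|w\|^2\le Cm2^{s^2}$, and $\lambda_n\|w\|^2\le Cm/n\to0$. ■

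## 6. The soft margin classifiers at the threshold

Finally we show that the first hypothesis in (4) is exact and that the second is exact up to a power of $\ln n$. The results hold for both classifiers. We use that every infinite metric space contains infinitely many disjoint nonempty open sets. For such a set $B$ and a point $z\in B$, a *bump* is a continuous function with values in $[0,1]$ that equals $1$ at $z$ and vanishes outside $B$.

**Theorem 13** *Let $X$ be an infinite compact metric space and $\theta>0$. Then there are a continuous kernel $k$ and a sequence $(c_n)$ such that $k+1$ is not universal,*
$$\limsup_{n\to\infty}\frac{N(\lambda_n)\ln n}n\le\theta,$$
*and both the 1-SMC and the 2-SMC are universally consistent.*

**Proof** Choose disjoint open sets $B_j$ with points $z_j$ and bumps $\phi_j$, $j\in\mathbb N$. Let $\mu:=\sum_j\mu_j\delta_{z_j}$, where the $\mu_j$ are nonzero, absolutely summable and have sum zero. Let $(g_i)$ be dense in $C(X)$, and choose disjoint sets $J_s\subset\mathbb N$ with $|J_s|=\lceil\theta2^{s-1}/s\rceil$. The functions
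$$f_{ij}:=g_i-\mu_j^{-1}\Big(\int g_i\,d\mu\Big)\phi_j,\qquad i\le s,\ j\in J_s,$$
are annihilated by $\mu$ and span a space of dimension at most $s+|J_s|$. Let $\Phi_s$ be a map whose coordinates form a basis of this space, scaled such that $\|\Phi_s(x)\|\le1$ for all $x$. Let $M_s\ge1$ bound the squared norms of the coefficient vectors of these finitely many functions.

Define recursively
$$a_1:=1,\qquad\lambda^{(s)}:=\frac{a_s}{sM_s},\qquad a_{s+1}:=\frac{\lambda^{(s)}}2.$$
Then $\sum_{t>s}a_t\le\lambda^{(s)}$. The feature map $\Phi:=(\sqrt{a_s}\,\Phi_s)_{s\ge1}$ defines a continuous kernel $k$. The measure $\mu$ shows that $k+1$ is not universal. For $2^s\le n<2^{s+1}$ choose $c_n$ such that $\lambda_n=\lambda^{(s)}$. By Lemma 2(i),
$$N(\lambda_n)\le2+\sum_{t\le s}(t+|J_t|)=(1+o(1))\frac{\theta2^s}s\le(1+o(1))\frac{\theta n}{\ln n}.$$
In particular, $(c_n)$ is moderate.

Fix $\nu$ and $g_i$. By disjointness, $\sum_{j\in J_s}\nu(B_j)\to0$ as $s\to\infty$. Hence, for large $n$, at least half of the sets $B_j$, $j\in J_s$, have measure at most $(\ln n)/(4n)$. By Lemma 11, one of them contains no sample point with probability tending to $1$. For this $j$ the function $f_{ij}$ agrees with $g_i$ on the sample, and its penalty is at most $\lambda_nM_s/a_s=1/s$. Thus (2) holds for $q=1,2$. ■

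The parameters in Theorems 9 and 10 grow very quickly. The last result shows that this is not essential.

**Theorem 14** *Let $X\subset\mathbb R^d$ be compact and infinite. There is a continuous kernel $k$, with $k+1$ not universal, such that the 1-SMC and the 2-SMC are universally consistent for every polynomially bounded sequence $(c_n)$ with $c_n/(\ln n)^3\to\infty$.*

**Proof** Choose disjoint relatively open sets $B_{s,j}$ with points $z_{s,j}$ and bumps $\phi_{s,j}$, for $s\ge1$ and $1\le j\le2^{s+2}$. Let $\mu_s:=s^{-5/4}$ for $s\ge2$, let $\mu_1:=-\sum_{s\ge2}\mu_s$, and put
$$\mu:=\sum_{s,j}\mu_s2^{-s-2}\delta_{z_{s,j}}.$$
The map $\tilde\Phi:=\big(\Phi_\sigma,(s^{-1/4}\phi_{s,j})_{s,j}\big)$ is continuous, because at most one bump is nonzero at each point and the weights tend to zero. Let $\Phi$ be its projection onto the orthogonal complement of $\int\tilde\Phi\,d\mu$, and let $k$ be the corresponding kernel. Then $\mu$ annihilates all functions induced by $k+1$.

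The compact sets $K_t:=X\setminus\bigcup_{s>t,\,j}B_{s,j}$ increase to $X$, and only finitely many bumps are nonzero on each of them. The estimate of Example 1 gives $N_{K_t}(\lambda_n)=O((\ln n)^d)$ for fixed $t$. So $(c_n)$ is moderate.

Let $g=e_\sigma p$ with a polynomial $p$, and let $2^s\le n<2^{s+1}$ with $s\geq 2$. There is a set $J$ of $2^{s+1}$ indices $j$ for which $B_{s,j}$ contains no sample point. The function
$$f:=g-\frac2{\mu_s}\Big(\int g\,d\mu\Big)\sum_{j\in J}\phi_{s,j}$$
agrees with $g$ on the sample and satisfies $\int f\,d\mu=0$. It is therefore induced by $k$, with $\|w\|^2\le C2^ss^{5/2}s^{1/2}$. Hence $\lambda_n\|w\|^2\le C(\ln n)^3/c_n\to0$, and Proposition 5 applies. ■

## 7. Conclusions

We have asked whether a support vector machine needs a universal kernel in order to learn every classification problem. Up to the constants, it does if its parameter is bounded or its effective dimension is $o(n/\ln n)$. From the order $n/\ln n$ on it need not. In that range a machine can be universally consistent although its kernel cannot separate two balls and although its population version is no better than guessing. What matters there is the ability to approximate functions on random samples, which can be much greater than the ability to approximate them on the input space.

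Several questions remain. We have given a sufficient condition, but no characterization, for consistency of a non-universal kernel above the threshold. We also do not know whether the 2-SMC can be universally consistent with the kernels of Examples 1 and 2, since our proofs control the tails of the spikes only in the empirical $L_1$-norm. Finally, it would be interesting to know which learning rates are possible without universality.
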